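# Variational Fourier Features: Existence, Convergence and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Fourier features approximate a Gaussian process posterior using sinusoids that do not depend on the kernel. They were derived for three Matérn kernels, which left open which other kernels admit them and whether they converge. We answer both questions for every spectral density in one dimension and every radially decreasing one in higher dimensions. The usual periodic features do not converge on a fixed window. For Matérn kernels in dimension $d$, tuning the window leaves an overhead of exact order $\log^d M$ in the number $M$ of features. A different choice of frequencies removes the overhead. On any compact domain, $(1+\varepsilon)M$ fixed sinusoids eventually leave no more unexplained variance than the best $M$ features, for every radially decreasing spectral density that admits Fourier features.

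## 1 Introduction

Gaussian processes (GPs) are a standard prior for unknown functions. With Gaussian noise the posterior has a closed form, but computing it from $N$ observations takes $O(N^3)$ operations. The variational method of Titsias (2009) summarises the process by $M$ features. It lowers the cost to $O(NM^2)$ and supplies a lower bound on the evidence, which is used to learn hyperparameters.

For most features the $O(NM^2)$ cost recurs whenever a hyperparameter changes. The variational Fourier features of Hensman et al. (2018) avoid this. Their covariances with the process are fixed sinusoids, so after one pass over the data each evaluation of the bound has a cost independent of $N$.

Two basic questions about these features have, to our knowledge, remained open. Which stationary kernels admit them? When they exist, do they converge to the exact posterior, and how much is lost relative to features tailored to the kernel?

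**Contributions:** We characterise the kernels that admit Fourier features (Theorem 3). We prove that periodic features are inconsistent on their window, and find their exact rate for Matérn kernels when the window is tuned (Theorem 4). Our main result is that slightly denser frequencies, chosen without knowing the kernel, are asymptotically optimal up to a factor $1+\varepsilon$ in the number of features (Theorems 5 and 6). This holds in every dimension and for domains of any shape, and an explicit weight matrix attains it. On an interval we determine exactly which periods give convergence, with no regularity assumption on the spectral density (Theorem 7).

**Existing work:** Hensman et al. (2018) treat Matérn kernels of order $1/2$, $3/2$ and $5/2$ on an interval, together with their sums and products. They observe edge effects and pad the interval to reduce them. Wild and Wynne (2022) justify such features for functions in the range of the kernel integral operator, and identify features with Nyström subspaces. We use that identification. Dutordoir et al. (2020), Burt et al. (2020b) and Cheema and Rasmussen (2024) reach more kernels by changing the features. Burt et al. (2020a) give convergence rates for eigenfunction features and inducing points, whose covariances with the process depend on the kernel. Xun (2026) studies features chosen after seeing the data, whereas ours are fixed beforehand.

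Fixed trigonometric bases also appear outside variational inference. Solin and Särkkä (2020) and Barnett et al. (2024) obtain convergence by letting a box grow. The closest positive result is the periodic extension of Bachmayr et al. (2018). It gives expansions of the optimal order for Matérn kernels, using a sufficiently large period that depends on the kernel. Section 5 explains why such expansions cannot reach our frequency density.

Our tools come from classical harmonic analysis and are credited where they are used. In particular, Theorem 3 is an application of results of Krein, Levinson and Ingham.

## 2 Gaussian Processes and Inducing Features

**Prior:** Let $F$ be a centred real GP on $\mathbb R^d$ with covariance $k(x-x')$, where
$$k(x)=\int e_\omega(x)s(\omega)\,d\omega,\qquad e_\omega(x)=e^{i\omega\cdot x}.$$
The spectral density $s$ is even, nonnegative, integrable and nonzero. Its tail is
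$$\tau(R)=\int_{|\omega|>R}s(\omega)\,d\omega .$$
We call $s$ *radially decreasing* if $s(\omega)=s_0(|\omega|)$ with $s_0$ nonincreasing. Up to scaling, the Matérn kernel of order $\nu>0$ has $s(\omega)=(1+|\omega|^2)^{-\nu-d/2}$.

Write $B_R$ for the closed centred ball of radius $R$, $|D|$ for Lebesgue measure, and $\hat h(\omega)=\int h\,e_{-\omega}$. Constants $c,C>0$ may change from line to line.

For compact $D$, let $H_D$ be the reproducing kernel Hilbert space (RKHS) of $k$ on $D$, with norm $\|\cdot\|_D$ and $k_x=k(\cdot-x)$. Complex functions are handled by complexification. We use three standard facts (Aronszajn, 1950).

- A functional $\ell=\sum_j\alpha_j\delta_{x_j}$ has $\|\ell\|^2=\int|\ell(e_\omega)|^2s(\omega)\,d\omega$. A function $h$ lies in $H_D$ exactly when $|\ell(h)|\le C\|\ell\|$ for all such $\ell$.
- Restriction to a smaller set does not increase the norm.
- $H_D$ consists of the restrictions of $\int e_\omega\, g(\omega)s(\omega)\,d\omega$ with $g\in L^2(s)$, and the norm is the least possible $\|g\|_{L^2(s)}$.

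In particular, for continuous compactly supported $h$,
$$\|h\|_D^2\le(2\pi)^{-2d}\int|\hat h|^2/s. \tag{1}$$

**Features:** The map $k_x\mapsto F(x)$ extends to an isometry $g\mapsto u_g$, and $\operatorname{Cov}(u_g,F(x))=g(x)$ on $D$. A choice of features is a finite-dimensional subspace $V\subset H_D$. With $\Pi_V$ the orthogonal projection, the explained covariance and the residual variance are
$$q_V(x,x')=\langle\Pi_Vk_x,k_{x'}\rangle_D,\qquad r_V(x)=k(0)-q_V(x,x)=\operatorname{dist}(k_x,V)^2 .$$

For a finite set $\Lambda=-\Lambda$, let $V_\Lambda$ be the space of real trigonometric polynomials with frequencies in $\Lambda$. Its dimension is $\#\Lambda$. If $V_\Lambda\subset H_D$ it defines *Fourier features*, and we write $r_\Lambda^D$ for their residual variance.

Write $q\preceq k$ when $k-q$ is positive semidefinite on $D$.

**Lemma 1.** *If $0\preceq q\preceq k$ and $q(\cdot,x)\in V$ for all $x\in D$, then $q\preceq q_V$.*

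Any $M$ variables jointly Gaussian with $F$ explain a covariance of this kind, with $V$ spanned by their covariances with $F$. So lower bounds for subspaces of $H_D$ apply to all inducing variables.

**Approximation error:** Suppose $y_n=F(x_n)+\epsilon_n$, with $x_n\in D$ and independent $\mathcal N(0,\sigma^2)$ noise. For $0\preceq q\preceq k$, let $Q$ and $K$ be the kernel matrices and put $t=\operatorname{tr}(K-Q)$. Then
$$\mathcal L(q)=\log\mathcal N(y\mid0,Q+\sigma^2I)-\frac{t}{2\sigma^2}$$
is a lower bound on $\log p(y)$. For $q=q_V$, the gap $\Delta=\log p(y)-\mathcal L(q)$ is the Kullback–Leibler (KL) divergence from the optimal variational approximation to the posterior (Titsias, 2009; Matthews et al., 2016). Averaging over $y$ gives (Burt et al., 2020a)
$$\frac{t}{2\sigma^2}\le\mathbb E[\Delta\mid x_1,\dots,x_N]\le\frac{t}{\sigma^2}. \tag{2}$$
For uniform inputs, the expected divergence is therefore determined up to a factor two by
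$$\rho(V)=\frac1{|D|}\int_Dr_V(x)\,dx .$$

**Benchmark:** For $|D|>0$ define $R_M$ by $|B_{R_M}|\,|D|=(2\pi)^dM$. The argument of Li and Yau (1983) gives a lower bound for all features.

**Lemma 2.** *If $s$ is radially decreasing and $\dim V\le M$, then $\rho(V)\ge\tau(R_M)$.*

All proofs are in the Supplement.

## 3 Existence of Fourier Features

Under the hypotheses below, a kernel admits either every Fourier feature or none.

**Theorem 3.**

1. *Let $d=1$ and let $I$ be a compact interval of positive length. The following are equivalent:*
   - *(a) $H_I$ contains a nonzero trigonometric polynomial;*
   - *(b) $e_\lambda\in H_I$ for every $\lambda\in\mathbb R$;*
   - *(c) $\operatorname{Var}(F(x)\mid F|_I)>0$ for some $x\in\mathbb R$.*
2. *Let $d\ge1$, let $s$ be radially decreasing and let $D$ be compact. If*
$$\int_1^\infty\frac{\log s_0(r)}{r^2}\,dr>-\infty, \tag{3}$$
*then $H_D$ contains every $e_\lambda$. If (3) fails and $D$ has nonempty interior, then $H_D$ contains no nonzero trigonometric polynomial.*

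### 3.1 Example: Common Kernels

Condition (3) holds for every Matérn kernel and for $k(x)=\exp(-|x|^\gamma)$ with $0<\gamma<2$. It fails for the squared exponential and rational quadratic kernels. Infinite smoothness alone is no obstacle, since $s(\omega)=\exp(-|\omega|^\gamma)$ satisfies (3) for $0<\gamma<1$.

## 4 The Problem with Periodic Features

The usual construction places the data in a cube $W$ of side $P$, uses the inner product of $H_W$, and takes $\Lambda\subset(2\pi/P)\mathbb Z^d$. We call these *periodic features*.

**Theorem 4.**

1. *For every $k$ and $W$ there is $c>0$ such that all periodic features on $W$ satisfy $\int_Wr_\Lambda^W\ge c$.*
2. *Let $k$ be a Matérn kernel of any order $\nu>0$, and let $D$ be compact with $|D|>0$. As $M\to\infty$,*
$$\inf_{W,\Lambda}\ \frac1{|D|}\int_Dr_\Lambda^W(x)\,dx\ \asymp\ \Big(\frac{\log^dM}{M}\Big)^{2\nu/d},$$
*where the infimum is over cubes $W\supset D$ and periodic features on $W$ with $\#\Lambda\le M$.*

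Periodic features carry no information about the difference between values of $F$ on opposite faces. Padding weakens the effect of this on $D$. However, $V_\Lambda$ is translation invariant, so the features must then resolve the padding as finely as they resolve $D$.

By (2), keeping the expected KL divergence bounded for uniform inputs takes order $N^{d/(2\nu)}\log^dN$ periodic features. The next section achieves the optimal order $N^{d/(2\nu)}$.

## 5 Oversampled Fourier Features

We keep the inner product of $H_D$ and choose frequencies that span a slightly larger set.

**Frequencies:** Say that $\Gamma=-\Gamma\subset\mathbb R^d$ *oversamples* $D$ if $\#(\Gamma\cap B_R)=O(R^d)$ and the following holds. There are $a>0$, a bounded measurable $U\supset D+B_a$, and a bounded linear map $b:L^2(U)\to\ell^2(\Gamma)$ such that
$$f=\sum_{\lambda\in\Gamma}b_\lambda(f)e_\lambda\quad\text{in }L^2(U)\quad\text{for all }f\in L^2(U).$$
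For example, $(2\pi/P)\mathbb Z^d$ oversamples every compact set in the interior of a cube of side $P$.

**Kernels:** Call $w:[0,\infty)\to[0,\infty)$ a *weight* if it is nondecreasing and $\int_1^\infty w(r)r^{-2}\,dr<\infty$. We assume that, for some weight,
$$s(\omega)\ge e^{-w(|\omega|)}\quad\text{almost everywhere}. \tag{4}$$
For radially decreasing $s$ this is equivalent to (3).

**Theorem 5.** *Assume (4), let $\Gamma$ oversample $D$, and let $0<\delta<1$. There is $\Omega_0$ such that, for $\Omega\ge\Omega_0$ and $\Lambda=\Gamma\cap B_\Omega$, we have $V_\Lambda\subset H_D$ and*
$$\sup_{x\in D}r_\Lambda^D(x)\le\tau\big((1-\delta)\Omega\big).$$
*The threshold $\Omega_0$ depends on the kernel only through $w$ and an upper bound on $k(0)$.*

**Explicit weights:** The bound can be attained without computing RKHS inner products. For a suitable probability density $\varphi$ supported in $B_a$, set
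$$c_\lambda(\omega)=b_\lambda(e_\omega)\hat\varphi(\lambda-\omega),\qquad A=B_{(1-\delta/2)\Omega},\qquad\eta=e^{-w(\Omega)}/\Omega,$$
and define
$$\tilde q(x,x')=\operatorname{Re}\sum_{\lambda,\lambda'\in\Lambda}S_{\lambda\lambda'}e_\lambda(x)\overline{e_{\lambda'}(x')},\qquad S_{\lambda\lambda'}=\frac1{(1+\eta)^2}\int_Ac_\lambda\overline{c_{\lambda'}}\,s . \tag{5}$$
For $\Omega\ge\Omega_0$ we prove that $0\preceq\tilde q\preceq k$ and $k(0)-\tilde q(x,x)\le\tau((1-\delta)\Omega)$ on $D$. Hence $\mathcal L(\tilde q)$ is a true lower bound on the log evidence, and (2) applies to it.

The proof expands each low frequency in nearby frequencies from $\Gamma$. This device is familiar from nonuniform Fourier transforms (Dutt and Rokhlin, 1993), and the use of an enlarged domain from Fourier extension (Huybrechs, 2010). We control the error of the expansion in the norm of $H_D$, which is what keeps $\tilde q$ below $k$.

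### 5.1 Optimality

Choosing $\Gamma$ economically brings Theorem 5 down to the benchmark.

**Theorem 6.** *Let $D\subset\mathbb R^d$ be compact with $|D|>0$, and let $\varepsilon>0$. There are nested symmetric sets $\Lambda_M$, depending only on $D$ and $\varepsilon$, with the following property. For every radially decreasing $s$ satisfying (3) and all $M\ge M_0(s,D,\varepsilon)$,*
$$\#\Lambda_M\le(1+\varepsilon)M\qquad\text{and}\qquad\sup_{x\in D}r^D_{\Lambda_M}(x)\ \le\ \tau(R_M)\ \le\ \inf_{\dim V\le M}\rho(V).$$

The infimum includes the leading $M$ eigenfunctions of the kernel, so the largest residual variance of the sinusoids is at most the average residual variance of those eigenfunctions. By (2), the expected KL divergence is at most $N\tau(R_M)/\sigma^2$ for arbitrary inputs in $D$. For uniform inputs, no $M$ features fixed before the data achieve less than half of this.

The off-diagonal entries of $S$ matter. Let $D$ be a cube of side $\ell$ and let $k$ be radial and strictly decreasing. Independent coefficients on $(2\pi/P)\mathbb Z^d$ produce a stationary periodic covariance. Convergence to $k$ on $D$ then forces $k(t,0,\dots,0)=k(P-t,0,\dots,0)$ whenever $t,P-t\in[0,\ell]$, so $P\ge2\ell$. Theorem 5 allows any $P>\ell$, lowering the frequency density by a factor arbitrarily close to $2^d$.

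### 5.2 Arbitrary Spectral Densities on an Interval

In one dimension, condition (4) can be dropped.

**Theorem 7.** *Let $I=[-L,L]$ and suppose the equivalent conditions of Theorem 3.1 hold. Let $\Lambda=(2\pi/P)\mathbb Z\cap[-\Omega,\Omega]$. Then $\int_Ir_\Lambda^I\to0$ as $\Omega\to\infty$ if and only if $P>2L$. In that case, for each $\delta\in(0,1)$ there is $c>0$ such that, for all large $\Omega$,*
$$\sup_{x\in I}r_\Lambda^I(x)\le\tau\big((1-\delta)\Omega\big)+e^{-c\Omega}.$$

## 6 Conclusion

For radially decreasing spectral densities, a single integral decides whether variational Fourier features exist. When they do, fixed sinusoids are asymptotically as efficient as features tailored to the kernel, provided the frequencies oversample the domain. The optimality statement is asymptotic and concerns features fixed before the data. We have not characterised existence for arbitrary spectral densities when $d\ge2$, and we have not studied floating-point stability.

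# Supplement

## A Proofs of Section 2: Gaussian Processes and Inducing Features

**Proof of Lemma 1.** Since $0\preceq q\preceq k$, there is an operator $0\le B\le\mathrm{Id}$ on $H_D$ with $\langle Bk_x,k_{x'}\rangle_D=q(x,x')$. Then $Bk_x=q(\cdot,x)\in V$, so the range of $B$ lies in $V$. Self-adjointness gives $B=\Pi_VB\Pi_V\le\Pi_V$. ∎

**The evidence bound and (2).** We recall the argument because we use it for general $q$. In law, the vector $(F(x_n))_n$ is a sum $f_1+f_2$ of independent centred Gaussians with covariances $Q$ and $K-Q$. Jensen's inequality in $f_2$ gives
$$p(y\mid f_1)\ge\mathcal N(y\mid f_1,\sigma^2I)\,e^{-t/(2\sigma^2)}.$$
Integrating over $f_1$ shows $\Delta\ge0$.

Next, $\mathbb E[\Delta\mid x_1,\dots,x_N]-t/(2\sigma^2)$ is the KL divergence between two Gaussians, namely
$$\tfrac12\operatorname{tr}\big[(Q+\sigma^2I)^{-1}(K-Q)\big]-\tfrac12\log\frac{\det(K+\sigma^2I)}{\det(Q+\sigma^2I)} .$$
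It is nonnegative. The first term is at most $t/(2\sigma^2)$ and the logarithm is nonnegative, which proves (2). ∎

**Proof of Lemma 2.** Let $T$ and $T_V$ be the integral operators on $L^2(D)$ with kernels $k$ and $q_V$. Let $\phi_j$ be an $L^2(D)$-orthonormal basis of the image of $V$ in $L^2(D)$, and let $E$ project onto its orthogonal complement. Since $T-T_V\ge0$ and $ET_V=0$,
$$\int_Dr_V=\operatorname{tr}(T-T_V)\ge\operatorname{tr}(ETE)=|D|\Big(k(0)-\int s\beta\Big),\qquad\beta(\omega)=\frac1{|D|}\sum_j\Big|\int_D\phi_je_\omega\Big|^2 .$$
Bessel's inequality gives $0\le\beta\le1$. Plancherel's theorem gives $\int\beta\le(2\pi)^dM/|D|=|B_{R_M}|$. As $s$ is radially decreasing,
$$\int s\,(\beta-1_{B_{R_M}})\le s_0(R_M)\int(\beta-1_{B_{R_M}})\le0 .$$
Hence $k(0)-\int s\beta\ge\tau(R_M)$. ∎

## B Proofs of Section 3: Existence of Fourier Features

The first lemma is a form of the construction of Ingham (1934).

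**Lemma 8.** *For every weight $v$ and $a>0$ there is a continuous probability density $\varphi$ supported in $B_a$ with $|\hat\varphi(\xi)|\le Ce^{-v(|\xi|)}$.*

*Proof.* We may assume $v(r)\ge(d+1)\log(1+r)$. Put $n_l=\lceil v(\sqrt d\,2^{l+1})\rceil$. The integral test gives $\sum_ln_l2^{-l}<\infty$.

For each $l\ge l_0$ take $n_l$ independent uniform vectors on $[-e2^{-l},e2^{-l}]^d$, and add all these vectors. For large $l_0$ the sum lies in $B_a$.

If $2^l\le|\xi|_\infty<2^{l+1}$ with $l\ge l_0$, each vector of level $l$ has characteristic function at most $1/e$ in modulus at $\xi$. The characteristic function of the sum is therefore at most $e^{-n_l}\le e^{-v(|\xi|)}$ in modulus. The constant $C$ covers the remaining bounded set of $\xi$. This bound is integrable, so the sum has a continuous density. ∎

**Lemma 9.** *Under (4), every $e_\lambda$ lies in $H_D$, and $\|e_\lambda\|_D\le Ce^{w(2|\lambda|)}$ with $C=C(w,D)$.*

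*Proof.* Apply Lemma 8 with $a=1$ and $v(r)=w(2r)+(d+1)\log(1+r)$. Convolve $\varphi$ with the indicator of a ball containing $D+B_1$. The result $\chi$ equals one on $D$ and satisfies $|\hat\chi(\xi)|\le Ce^{-v(|\xi|)}$. Since $w(|\lambda+\xi|)\le w(2|\lambda|)+w(2|\xi|)$, applying (1) to $\chi e_\lambda$ gives
$$\|e_\lambda\|_D^2\le Ce^{w(2|\lambda|)}\int e^{w(2|\xi|)-2v(|\xi|)}\,d\xi\le Ce^{w(2|\lambda|)}. \qquad∎$$

For $I=[-L,L]$, let $\mathcal E_I$ be the space of finite sums $p(z)=\sum_j\alpha_je^{izx_j}$ with $x_j\in I$. The next lemma is a form of Krein's alternative (see Dym and McKean, 1976). We prove it with the growth estimate needed for Theorem 7.

**Lemma 10.** *Let $\mu$ be a finite positive measure on $\mathbb R$ such that $\mathcal E_I$ is not dense in $L^2(\mu)$. There is a continuous $u:\mathbb C\to[0,\infty)$ such that*
$$|p(z)|\le\|p\|_{L^2(\mu)}\,e^{L|\operatorname{Im}z|+u(z)}\qquad(p\in\mathcal E_I,\ z\in\mathbb C), \tag{6}$$
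*and the area integral of $u$ over $|z|\le R$ is $o(R^3)$.*

*Proof.* Choose $g$ of unit norm with $\int pg\,d\mu=0$ for all $p\in\mathcal E_I$. By Stieltjes inversion,
$$G(z)=\int\frac{g(t)\,d\mu(t)}{t-z}$$
is not identically zero off $\mathbb R$. Replacing $g$ by $\bar g$ if necessary, we may assume $G\not\equiv0$ in the upper half-plane.

For $x\in I$,
$$\frac{e^{itx}-e^{izx}}{t-z}=i\int_0^xe^{ity}e^{iz(x-y)}\,dy ,$$
and by Fubini's theorem $g\mu$ annihilates this function of $t$. Hence
$$p(z)G(z)=\int\frac{p(t)g(t)}{t-z}\,d\mu(t).$$
If $\|p\|_{L^2(\mu)}\le1$, it follows that $\log|p(t+i)|\le J(t):=\log^+(1/|G(t+i)|)$. The function $G$ is bounded, analytic and not identically zero on $\operatorname{Im}z\ge1$, so $\int J(t)(1+t^2)^{-1}dt<\infty$.

The function $p(z)e^{-iL(z-i)}$ is bounded on $\operatorname{Im}z\le1$ and has modulus $|p|$ on the boundary. The Poisson inequality for its log-modulus gives (6) for $\operatorname{Im}z\le0$, with
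$$u(x+iy)=L+\frac1\pi\int\frac{(1+|y|)\,J(t)}{(t-x)^2+(1+|y|)^2}\,dt .$$
Applying this to $\overline{p(\bar z)}\in\mathcal E_I$ gives (6) in the other half-plane.

For $R\ge1$, integrate the displayed Poisson kernel over $|z|\le R$. The result is at most $2R$ for every $t$, and at most $8R^3/t^2$ for $|t|>2R$. Thus
$$R^{-3}\int_{|z|\le R}u\le\frac{\pi L}R+C\int\frac{J(t)}{R^2+t^2}\,dt,$$
which tends to zero by dominated convergence. ∎

**Proof of Theorem 3, part 1.** Translate so that $I=[-L,L]$. Under the isometry $F(x)\mapsto e^{i\omega x}$, condition (c) says that $\mathcal E_I$ is not dense in $L^2(s)$.

If (c) holds, (6) bounds $p\mapsto p(\lambda)$ on $\mathcal E_I$. This is the membership criterion for $e_\lambda\in H_I$, so (b) holds. Clearly (b) implies (a).

Assume (a). Then $\sum_ja_je_{\lambda_j}=\int e_\omega\, gs\,d\omega$ on $I$, with distinct $\lambda_j$, nonzero $a_j$ and $g\in L^2(s)$. The nonzero measure $\sum_ja_j\delta_{\lambda_j}-gs\,d\omega$ annihilates $\mathcal E_I$. So Lemma 10 applies to $\mu=s\,d\omega+\sum_j\delta_{\lambda_j}$.

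Let $\mathcal E_0\subset\mathcal E_I$ consist of the functions vanishing at every $\lambda_j$. On $\mathcal E_0$ the norms of $L^2(\mu)$ and $L^2(s)$ agree. By (6), every element of its closure in $L^2(s)$ has an entire representative. Since $\mathcal E_0$ has finite codimension in $\mathcal E_I$, the same holds for the closure of $\mathcal E_I$. The indicator of $(0,\infty)$ has no entire representative, because both half-lines have positive $s$-measure. This proves (c). ∎

**Proof of Theorem 3, part 2.** If (3) holds, apply Lemma 9 with $w=\log^+(1/s_0)$.

For the converse we use Levinson's theorem in Beurling's form (Koosis, 1988, Chapter VII): a finite complex measure $\zeta$ on $\mathbb R$ is zero if its Fourier transform vanishes on an interval and
$$\int_1^\infty r^{-2}\log|\zeta|((r,\infty))\,dr=-\infty .$$

Suppose (3) fails and $H_D$ contains a nonzero trigonometric polynomial. Restrict it to a segment in $D$, parallel to the first axis, on which it is not identically zero. The kernel on this line has as its spectral density the first marginal $s_1$ of $s$. By part 1, there are $L>0$ and a nonzero $g\in L^2(s_1)$ such that the Fourier transform of $gs_1$ vanishes on $[-L,L]$.

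Integrability and monotonicity give $s_0(r)\le Cr^{-d}$. So for $d\ge2$,
$$s_1(t)\le\int_{\mathbb R^{d-1}}\min\{s_0(|t|),C|y|^{-d}\}\,dy\le Cs_0(|t|)^{1/d}.$$
The resulting bound is trivial for $d=1$.

Put $d\zeta=g(t)s_1(t)\,t^{-1}\sin(Lt/2)\,dt$. Its Fourier transform vanishes on $[-L/2,L/2]$, and Cauchy–Schwarz gives $|\zeta|((r,\infty))\le Cs_0(r)^{1/(2d)}$. Levinson's theorem yields $\zeta=0$, so $g=0$ in $L^2(s_1)$. This is a contradiction. ∎

## C Proofs of Section 4: The Problem with Periodic Features

**Proof of Theorem 4, part 1.** Let $a,b\in W$ differ by $P$ times a coordinate vector. By periodicity, $k_a-k_b$ is orthogonal to $V_\Lambda$. Therefore
$$r_\Lambda^W(x)\ge\frac{\big(k(x-a)-k(x-b)\big)^2}{2\big(k(0)-k(b-a)\big)} . \tag{7}$$
The denominator is positive because the spectral measure has a density. The right side is continuous, independent of $\Lambda$, and positive at $x=a$. So its integral over $W$ is positive. ∎

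**Proof of part 2, lower bound.** Fix $x\in D$ and let $m$ be its distance to $\partial W$. We bound $r_\Lambda^W(x)$ in two ways.

First suppose $m>0$ and put $W_0=[0,m]^d$. For each $x'\in W_0$, the cube $W_0+x-x'$ lies in $W$ and contains $x$. Restriction does not increase norms, and both $k$ and $V_\Lambda$ are translation invariant. Hence
$$r_\Lambda^W(x)\ge r_\Lambda^{W_0+x-x'}(x)=r_\Lambda^{W_0}(x').$$
Average over $x'$ and apply Lemma 2 on $W_0$. Since $\tau(R)\ge c(1+R)^{-2\nu}$,
$$r_\Lambda^W(x)\ge c\,(1+M^{1/d}/m)^{-2\nu}. \tag{8}$$

Second, write $k(x)=\kappa(|x|)$. Up to a positive constant, $-\kappa'(t)=t^\nu K_{\nu-1}(t)$, with $K_{\nu-1}$ the modified Bessel function. This is positive for $t>0$ and has order $t^{\nu-1/2}e^{-t}$ at infinity. With $\gamma=(|D|/2)^{1/d}$, it follows that
$$\kappa(m)-\kappa(m+\gamma)\ge ce^{-2m}\qquad(m\ge0).$$
At least half of $D$ lies outside the cube of side $\gamma$ concentric with $W$. For $x$ in that part, $P-m\ge m+\gamma$. Apply (7) with $a$ a nearest boundary point and $b$ the point opposite to it. The denominator is at most $4k(0)$, so
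$$r_\Lambda^W(x)\ge ce^{-4m}. \tag{9}$$

If $m\ge\frac{\nu}{4d}\log M$, then (8) is at least $c(\log^dM/M)^{2\nu/d}$. Otherwise (9) is at least $cM^{-\nu/d}$, which is of larger order. The constants do not depend on $W$ or $\Lambda$, and integrating over this part of $D$ proves the lower bound. ∎

**Proof of part 2, upper bound.** Take $W=[-P/2,P/2]^d$ with $P$ large, and $\Lambda=(2\pi/P)\mathbb Z^d\cap B_\Omega$ with $\Omega\ge1$. Fix a smooth $\psi$ supported in $[-3/4,3/4]^d$ and equal to one on $[-1/2,1/2]^d$. Put $\psi_P=\psi(\cdot/P)$.

Let $g=\sum_\lambda a_\lambda e_\lambda$ be an absolutely convergent series over the lattice. Then
$$\widehat{\psi_Pg}(\omega)=P^d\sum_\lambda a_\lambda\hat\psi(P(\omega-\lambda)).$$
We have $\sum_\lambda|\hat\psi(P(\omega-\lambda))|\le C$ and $s(\lambda)/s(\omega)\le C(1+|\omega-\lambda|)^{2\nu+d}$. So Cauchy–Schwarz and (1) give, uniformly in $P\ge1$,
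$$\|g\|_W^2\le CP^d\sum_\lambda|a_\lambda|^2/s(\lambda). \tag{10}$$

For $x\in D$, Poisson summation gives
$$k_x+\sum_{j\in\mathbb Z^d\setminus\{0\}}k_{x+Pj}=(2\pi/P)^d\sum_\lambda s(\lambda)e^{-i\lambda\cdot x}e_\lambda .$$
The terms on the right with $|\lambda|\le\Omega$ form an element of $V_\Lambda$. By (10), the remaining terms have squared norm at most $CP^{-d}\sum_{|\lambda|>\Omega}s(\lambda)\le C\Omega^{-2\nu}$.

For $j\ne0$, the point $x+Pj$ is at distance at least $P|j|_\infty/4-C$ from the support of $\psi_P$. Every derivative of $k$ is $O(e^{-|z|/2})$ for $|z|\ge1$. Thus $\psi_P\sum_{j\ne0}k_{x+Pj}$ has Sobolev norm of order $\lceil\nu+d/2\rceil$ at most $CP^{d/2}e^{-P/8}$. By (1), its norm in $H_W$ obeys the same bound. Altogether,
$$r_\Lambda^W(x)^{1/2}\le C\Omega^{-\nu}+CP^{d/2}e^{-P/8}.$$
Take $P=(16\nu/d)\log M$ and $\Omega=cM^{1/d}/P$, with $c$ small enough that $\#\Lambda\le M$. The first term dominates and gives the claimed rate. ∎

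## D Proofs of Section 5: Oversampled Fourier Features

**Proof of Theorem 5 and the claims about (5).** Lemma 9 gives $V_\Lambda\subset H_D$. Take $\varphi$ from Lemma 8, supported in $B_a$, for the weight
$$v(r)=2w(4r/\delta)+(d+2)\log(1+r).$$
The constants $c,C$ below depend on the kernel only through $w$.

*Step 1: a localised expansion.* For $x\in D$ we have $x-B_a\subset U$. Inserting the $L^2(U)$ expansion of $e_\omega$ gives
$$e_\omega(x)=\int e_\omega(x-y)\,e^{i\omega\cdot y}\varphi(y)\,dy=\sum_{\lambda\in\Gamma}c_\lambda(\omega)e_\lambda(x).$$
Since $\|e_\omega\|_{L^2(U)}^2=|U|$, the numbers $b_\lambda(e_\omega)$ are uniformly bounded. Hence $|c_\lambda(\omega)|\le Ce^{-v(|\lambda-\omega|)}$. Each $c_\lambda$ is continuous.

*Step 2: truncation in the RKHS norm.* Put $\tilde e_\omega=\sum_{\lambda\in\Lambda}c_\lambda(\omega)e_\lambda$. If $\omega\in A$ and $|\lambda|>\Omega$, then $|\lambda-\omega|\ge\delta|\lambda|/2$. By Lemma 9 and the choice of $v$,
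$$|c_\lambda(\omega)|\,\|e_\lambda\|_D\le Ce^{-w(2|\lambda|)}|\lambda|^{-d-2}\le Ce^{-w(\Omega)}|\lambda|^{-d-2}.$$
Sum over $\Gamma\setminus\Lambda$, using $\#(\Gamma\cap B_R)=O(R^d)$. The series of Step 1 then converges in $H_D$, and
$$\|e_\omega-\tilde e_\omega\|_D\le Ce^{-w(\Omega)}\Omega^{-2}.$$
So for large $\Omega$ we have $\eta\le1/2$ and
$$\sqrt{k(0)}\,\|e_\omega-\tilde e_\omega\|_D\le\eta\qquad(\omega\in A). \tag{11}$$

*Step 3: domination by the prior.* Definition (5) reads
$$\tilde q(x,x')=(1+\eta)^{-2}\operatorname{Re}\int_A\tilde e_\omega(x)\overline{\tilde e_\omega(x')}\,s(\omega)\,d\omega .$$
This kernel is positive semidefinite, and its sections lie in $V_\Lambda$. Let $\ell=\sum_j\alpha_j\delta_{x_j}$ with real $\alpha_j$ and $x_j\in D$. Minkowski's inequality, (11) and $\int s=k(0)$ give
$$\Big(\int_A|\ell(\tilde e_\omega)|^2s\Big)^{1/2}\le\Big(\int_A|\ell(e_\omega)|^2s\Big)^{1/2}+\eta\|\ell\|\le(1+\eta)\|\ell\| .$$
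Thus $\sum_{i,j}\alpha_i\alpha_j\tilde q(x_i,x_j)\le\|\ell\|^2$, which says $\tilde q\preceq k$. Lemma 1 yields $r_\Lambda^D(x)\le k(0)-\tilde q(x,x)$.

*Step 4: the diagonal.* By (11) and the reproducing property, $|\tilde e_\omega(x)|\ge1-\eta$ for $\omega\in A$ and $x\in D$. Hence $\tilde q(x,x)\ge(1-4\eta)\int_As$, and
$$k(0)-\tilde q(x,x)\le\tau\big((1-\delta/2)\Omega\big)+4\eta k(0).$$
By (4),
$$\tau\big((1-\delta)\Omega\big)-\tau\big((1-\delta/2)\Omega\big)\ge c\,\Omega^de^{-w(\Omega)}=c\,\Omega^{d+1}\eta .$$
This exceeds $4\eta k(0)$ for large $\Omega$, which completes the proof. ∎

**Proof of Theorem 6.** We use the exponential basis for a union of cubes of Bezuglaya and Katsnelson (1993) and Marzo (2006), and include its construction.

Take the closed cubes of the grid $h\mathbb Z^d$ that meet $D+B_h$. Add one more if needed to make their number odd, say $n=2J+1$. Write them as $h(m_l+[0,1]^d)$ for $l=1,\dots,n$, and call their union $U$. Since $D$ is compact, $|U|\to|D|$ as $h\to0$. Fix $h$ with $|U|\le(1+\varepsilon/2)|D|$.

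Choose $\theta\in\mathbb R^d$ such that $1,h\theta_1/2\pi,\dots,h\theta_d/2\pi$ are rationally independent, and set
$$\Gamma=\bigcup_{j=-J}^J\big(j\theta+(2\pi/h)\mathbb Z^d\big).$$
The union is disjoint and symmetric, and $\#(\Gamma\cap B_\Omega)\sim(2\pi)^{-d}|U|\,|B_\Omega|$.

The numbers $z_l=e^{ih\theta\cdot m_l}$ are distinct. So for $f\in L^2(U)$ the Vandermonde system
$$f(x+hm_l)=\sum_{j=-J}^Jz_l^{\,j}f_j(x),\qquad x\in[0,h]^d,\quad l=1,\dots,n,$$
has a unique solution $(f_j)$, which depends linearly and boundedly on $f$. Expand each $e^{-ij\theta\cdot x}f_j(x)$ in its Fourier series on $[0,h]^d$. Substituting back expands $f$ on $U$ in the functions $e_\lambda$, $\lambda\in\Gamma$, with coefficient norm at most $C\|f\|_{L^2(U)}$. Hence $\Gamma$ oversamples $D$.

Choose $\delta\in(0,1)$ with $(1+\varepsilon/2)(1-\delta)^{-d}<1+\varepsilon$, and put $\Lambda_M=\Gamma\cap B_{R_M/(1-\delta)}$. These sets do not depend on the kernel, and
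$$\frac{\#\Lambda_M}M\longrightarrow\frac{|U|}{|D|(1-\delta)^d}<1+\varepsilon .$$
Theorem 5 gives $\sup_Dr^D_{\Lambda_M}\le\tau(R_M)$ for large $M$. Lemma 2 gives the remaining inequality. ∎

**Proof of Theorem 7.** If $P\le2L$, then $I$ contains two points at distance $P$, and the argument for (7) rules out convergence.

Let $P>2L$ and $h=2\pi/P$. Take a functional $\ell\in H_I^*$ of unit norm that vanishes on $V_\Lambda$, and put $p(\omega)=\ell(e_\omega)$. Approximate $\ell$ by finite combinations of point evaluations and apply Lemma 10 with $\mu=s\,d\omega$. This shows that $p$ extends to an entire function satisfying (6), that $\int|p|^2s=1$, and that
$$\ell(k_x)=\int p(\omega)e^{-i\omega x}s(\omega)\,d\omega .$$
Splitting the integral gives
$$|\ell(k_x)|\le\tau\big((1-\delta)\Omega\big)^{1/2}+k(0)\sup_{|\omega|\le(1-\delta)\Omega}|p(\omega)| . \tag{12}$$

Fix a real $\omega$ with $|\omega|\le(1-\delta)\Omega$ and $p(\omega)\ne0$. Since $p$ vanishes on $\Lambda$, it has at least $2t/h-1$ zeros within distance $t$ of $\omega$, for every $t\le\delta\Omega$. For $h\le R\le\delta\Omega$, Jensen's formula and (6) give
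$$\begin{aligned}\log|p(\omega)|&\le\frac{2LR}\pi+\bar u(R)-\int_h^R\Big(\frac2h-\frac1t\Big)dt\\&=-\frac{(P-2L)R}\pi+\bar u(R)+2+\log\frac Rh ,\end{aligned}$$
where $\bar u(R)$ is the mean of $u$ on the circle $|z-\omega|=R$.

Average over $R\in[\delta\Omega/2,\delta\Omega]$. All these circles lie in $|z|\le\Omega$. So the average of $\bar u$ is at most $C(\delta\Omega)^{-2}\int_{|z|\le\Omega}u$, which is $o(\Omega)$ by Lemma 10. Hence, uniformly in $\ell$ and $\omega$,
$$\log|p(\omega)|\le-\frac{(P-2L)\delta\Omega}{2\pi}+o(\Omega).$$

By duality, $r_\Lambda^I(x)^{1/2}$ is the supremum of $|\ell(k_x)|$ over these functionals. Squaring (12) gives the stated bound for any $0<c<(P-2L)\delta/(2\pi)$ and all large $\Omega$. The bound tends to zero, which proves convergence. ∎
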